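# Oscillating Regularization Parameters and Common Solution for a Finite Family of Monotone Equations in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buong's regularization inertial proximal point algorithm replaces a consistent system $A_i(x)=0$, $i=0,\dots,N$, by the single operator $\sum_i\alpha_n^{\mu_i}A_i+\alpha_nI$, where $0=\mu_0<\mu_1\le\dots\le\mu_N<1$. We study it for operators on a whole Hilbert space that are only monotone and Lipschitz. The steps lie between two positive constants and the inertial terms are $o(\alpha_n)$. We prove that some nonsummable sequence $\alpha_n\to0$ gives strong convergence to the least norm solution of every such system if and only if the exponents are distinct and $\mu_N<1/2$. No monotone sequence has this property. We find the exact conditions for periodic and sinusoidal modulations of $n^{-p}$. For two equations, a quadratic variation condition characterizes the sequences that work in finite dimensions, but it is not sufficient in infinite dimension.

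**Mathematics Subject Classification:** 47H05, 47J25

**Keywords:** Tikhonov regularization, proximal point method, monotone operator, persistent excitation, quadratic variation

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $N\ge1$. Given a closed convex set $C\subset H$, a bifunction $F_0$ on $C$ and operators $A_1,\dots,A_N$, Buong [4] looks for $u\in C$ such that

$$F_0(u,v)\ge0\quad\forall v\in C,\qquad A_i(u)=0,\quad i=1,\dots,N.\tag{1.1}$$

His algorithm treats these $N+1$ problems together, using one parameter $\alpha_n$ and exponents $0=\mu_0<\mu_1<\dots<\mu_N<1$. With $F_i(u,v)=\langle A_i(u),v-u\rangle$ for $i\geq1$, the point $z_{n+1}\in C$ is defined by

$$\begin{aligned}&c_n\Big(\sum_{i=0}^N\alpha_n^{\mu_i}F_i(z_{n+1},v)+\alpha_n\langle z_{n+1},v-z_{n+1}\rangle\Big)\\&\qquad+\langle z_{n+1}-z_n-\gamma_n(z_n-z_{n-1}),v-z_{n+1}\rangle\ge0\quad\forall v\in C.\end{aligned}\tag{1.2}$$

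His convergence result can be stated as follows.

**Theorem 1.1** ([4, Theorem 2.2]). *Let (1.1) be solvable, let $F_0$ be a monotone bifunction satisfying Condition 1.1 of [4], and let $A_1,\dots,A_N$ be inverse strongly-monotone. Suppose that $c_n$ lies between two positive constants, $\gamma_n\ge0$ is bounded, and*

$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\sum\frac{\gamma_n}{\alpha_n}\|z_n-z_{n-1}\|<\infty,\quad|\alpha_{n+1}-\alpha_n|=o(\alpha_n^2).$$

*Then $z_n$ converges strongly to the least norm solution of (1.1).*

The distinctness of the exponents is only a convenience here. Inverse strongly-monotone operators with a common zero can be added without creating new zeros. This is false for merely monotone operators, and it is natural to ask whether the same algorithm can nevertheless solve such systems.

We take $C=H$ and $F_0(u,v)=\langle A_0(u),v-u\rangle$, and allow $0=\mu_0<\mu_1\le\dots\le\mu_N<1$. Then (1.2) becomes

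$$z_{n+1}-z_n+c_n\Big(\sum_{i=0}^N\alpha_n^{\mu_i}A_i(z_{n+1})+\alpha_nz_{n+1}\Big)=e_n,\tag{1.3}$$

where $e_n$ is the inertial term or any other error. The following assumptions are always in force.

**Condition 1.1.**

(B1) $A_0,\dots,A_N:H\to H$ are monotone and Lipschitz, and $S:=\bigcap_iA_i^{-1}(0)\ne\emptyset$.

(B2) $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(B3) $0<\underline c\le c_n\le\overline c$ and $\|e_n\|=o(\alpha_n)$.

A family satisfying (B1) is called a *system*, and $u^*$ denotes the least norm element of $S$. A *run* is a sequence satisfying (1.3) and (B3). We call $\{\alpha_n\}$ *universal* if, in every Hilbert space, every run of every system converges strongly to $u^*$. A general bifunction $F_0$ as in Theorem 1.1 is included by taking $A_0=I-T$, where $T$ is its resolvent. Indeed, $T$ is firmly nonexpansive on $H$ and its fixed points are the equilibria of $F_0$ [6].

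For fixed weights, Ha, Thanh, Hai, Manh and Dinh [8] showed that a solution of a combination of monotone equilibrium problems need not solve the individual problems. Algorithms for merely monotone families, such as [5], therefore process each operator separately.

Vanishing weights have been used for systems of equilibrium problems in [12], and with exterior penalization in [15]. In [4] and [15] the iterates are compared with a Tikhonov path. For the continuous flow of one operator, Cominetti, Peypouquet and Sorin [7] proved convergence when the parameter has bounded variation. They also showed that oscillation can destroy convergence.

We show that for (1.3) oscillation is necessary, and that enough of it is sufficient.

* No monotone sequence is universal, nor is any sequence allowed by Theorem 1.1 (Corollary 2.1).
* A universal sequence exists if and only if $\mu_1<\dots<\mu_N<1/2$ (Theorem 2.3).
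* For such exponents and $0<p\le1$, the sequence $n^{-p}\theta_n$, with $\theta_n>0$ periodic, is universal if and only if $\theta_n$ takes at least $N+1$ values. The sequence $n^{-p}\exp(n^{-r}\sin n^q)$, with $r\ge0$ and $0<q\le1$, is universal if and only if $p(1/2-\mu_N)>Nr+1-q$ (Theorem 2.3).
* For $N=1$, convergence for all finite-dimensional systems is equivalent to a condition on the quadratic variation of $\alpha_n^{\mu_1}$. This condition does not imply universality (Theorem 2.4).

The mechanism is related to persistent excitation in adaptive control. See [2], see [13] for systems with skew-symmetric coupling, and see [14] for vanishing excitation. Our counterexamples use the known fact that a slowly moving subspace drags a vector along at a cost quadratic in the steps [1]. They also use Kato's parallel transport [11] and, as in [9], new orthogonal directions at successive stages. We know of no earlier theorem in which oscillation of the regularization parameter replaces inverse strong monotonicity.

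## 2. Main results

We use two classical facts, from [3] and [10] respectively.

**Proposition 2.1.** (i) *If $A:H\to H$ is monotone and continuous, then $I+A$ is bijective and $A^{-1}(0)$ is closed and convex. If $x_n\rightharpoonup x$ and $A(x_n)\to0$, then $A(x)=0$.*

(ii) *A nontrivial sum $\sum_{i=0}^Ny_ie^{\mu_is}$ with distinct real exponents has at most $N$ real zeros, counted with multiplicity.*

The letter $K$ denotes positive constants that do not depend on the indices $n,j,k$. For a run, put

$$x_n=z_n-u^*,\quad B_n=\sum_i\alpha_n^{\mu_i}A_i,\quad D_n=\|z_{n+1}-z_n\|+\alpha_n,\quad R_n^2=\sum_i\|A_i(z_n)\|^2.$$

For a finite interval $J$ of integers, let $|J|$ be its cardinality, and put

$$\Lambda(J)=\sum_{n\in J}\alpha_n,\qquad E(J)=\sum_{n\in J}D_n^2.$$

Intervals $I_k$ form a *sequence of windows* if $\min I_k\to\infty$ and $\Lambda(I_k)$ stays between two positive constants.

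**Lemma 2.1.** *Every run is bounded and has the following properties.*

(i) $\operatorname{dist}(z_{n+1},S)\le\operatorname{dist}(z_n,S)+K\alpha_n$.

(ii) *$\|B_n(z_{n+1})\|\le KD_n$, and $\|B_j(z_{n+1})\|\le K(|J|E(J))^{1/2}$ whenever $j,n\in J$.*

(iii) *Along any sequence of windows, $E(I_k)$ is bounded. If $z_n\to u^*$, then $E(I_k)\to0$.*

*Proof.* For $u\in S$, monotonicity and (1.3) give

$$\langle z_{n+1}-z_n+c_n\alpha_nz_{n+1}-e_n,\,z_{n+1}-u\rangle\le0.\tag{2.1}$$

Hence

$$(1+c_n\alpha_n)\|z_{n+1}-u\|\le\|z_n-u\|+c_n\alpha_n\|u\|+\|e_n\|.$$

For large $n$ this implies $\|z_{n+1}-u\|\le\max\{\|z_n-u\|,\|u\|+1\}$, so the run is bounded. Taking $u=P_Sz_n$ gives (i).

The first bound in (ii) follows from (1.3). The $B_j$ are uniformly Lipschitz, so $\|B_j(z_{n+1})\|\le K\sum_{l\in J}D_l$. The Cauchy–Schwarz inequality gives the second bound.

With $u=u^*$, inequality (2.1) reads

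$$(1+2c_n\alpha_n)\|x_{n+1}\|^2+\|z_{n+1}-z_n\|^2\le\|x_n\|^2+2\langle e_n-c_n\alpha_nu^*,x_{n+1}\rangle.\tag{2.2}$$

Summing over an interval $J$ with first element $m$, we obtain

$$E(J)\le2\|x_m\|^2+K\Lambda(J)\max_{n\in J}(\|x_{n+1}\|+\alpha_n).$$

This proves (iii). ∎

**Lemma 2.2.** *Suppose that consecutive windows $I_k$ cover all large integers and $\sum_{n\in I_k}\alpha_nR_{n+1}^2\to0$. Then $z_n\to u^*$.*

*Proof.* Put $\sigma_n=\max\{0,-\langle u^*,x_{n+1}\rangle\}$. For each $\varepsilon>0$ there is $K_\varepsilon$ such that $\sigma_n\le\varepsilon+K_\varepsilon R_{n+1}^2$ for all $n$. Otherwise Proposition 2.1(i) would give a weak cluster point $z\in S$ with $\langle u^*,z-u^*\rangle\le-\varepsilon$, contradicting $u^*=P_S0$.

Thus $\beta_k:=\sum_{n\in I_k}(\alpha_n\sigma_n+\|e_n\|)\to0$. With $m_k=\min I_k$, inequality (2.2) yields

$$\|x_{m_{k+1}}\|^2\le\frac{\|x_{m_k}\|^2}{1+2\underline c\,\Lambda(I_k)}+K\beta_k,\qquad\max_{n\in I_k}\|x_n\|^2\le\|x_{m_k}\|^2+K\beta_k.$$

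Hence $x_n\to0$. ∎

**Lemma 2.3.** *Let the exponents be distinct, $L\ge1$ and $0<\delta\le1$. Let $s_0,\dots,s_N\in[-L,L]$ be pairwise at least $\delta$ apart. Put $\varphi(s)=\sum_iy_ie^{\mu_is}$ and $M=\max_l|\varphi(s_l)|$. With $K$ depending only on $L$ and the exponents,*

(i) $|y|\le K\delta^{-N}M$;

(ii) *if all $s_l$ lie in $[-L\delta,L\delta]$, then $|\varphi'|\le K\delta^{-1}M$ on this interval.*

*Proof.* The divided differences satisfy $|\varphi[s_0,\dots,s_j]|\le(j+1)\delta^{-j}M$. The linear map $y\mapsto(\varphi[s_0,\dots,s_j])_{j=0}^N$ depends continuously on the nodes in $[-L,L]^{N+1}$, coincident nodes included. It is always injective by Proposition 2.1(ii). By compactness its inverse is uniformly bounded, which proves (i).

In case (ii), part (i) gives $|\varphi^{(N)}|\le K\delta^{-N}M$ on the interval. For $j<N$, the function $\varphi^{(j)}$ takes the value $j!\,\varphi[s_0,\dots,s_j]$ somewhere in the interval. Downward induction on $j$ gives $|\varphi^{(j)}|\le K\delta^{-j}M$ there. ∎

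Our counterexamples are *skew systems*. These have the form $A_i(x)=G_i(x-\xi)$, where $\|\xi\|=1$ and the $G_i$ are bounded skew-adjoint operators with trivial common kernel. Then $S=\{\xi\}$ and $u^*=\xi$.

**Lemma 2.4.** *Suppose that a run of a skew system converges to $\xi$. Let $\{v_n\}$ be bounded, and put*

$$\zeta_n=v_{n+1}-v_n+c_n\sum_i\alpha_n^{\mu_i}G_iv_n.$$

*Then, along any sequence of windows,*

$$\sum_{n\in I_k}\langle\zeta_n,x_{n+1}\rangle-\sum_{n\in I_k}c_n\alpha_n\langle v_n,\xi\rangle\to0.$$

*Proof.* Multiplying (1.3) by $v_n$ and using skewness gives

$$\langle x_{n+1},v_{n+1}\rangle-\langle x_n,v_n\rangle-\langle\zeta_n,x_{n+1}\rangle+c_n\alpha_n\langle x_{n+1}+\xi,v_n\rangle=\langle e_n,v_n\rangle.$$

Sum over $I_k$, and use $x_n\to0$ and (B3). ∎

We mostly use the following special case. Let $H=\mathbb R^d\times\mathbb R$, and identify $y\in\mathbb R^d$ with $(y,0)$. For $w\in\mathbb R^d$ put

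$$G(w)(y,s)=(sw,\,-w\cdot y).$$

If $b_0,\dots,b_N$ span $\mathbb R^d$, take $G_i=G(b_i)$, and let $\xi$ be the last unit vector of $\mathbb R^d$. We call this the *star system* of the vectors $b_i$.

Write $w_n=\sum_i\alpha_n^{\mu_i}b_i$, and let $y_n$ be the $\mathbb R^d$-component of $x_n$. Then

$$|w_j\cdot y_{n+1}|\le\|B_j(z_{n+1})\|.\tag{2.3}$$

Suppose that $z_n\to\xi$, and that $v_n\in\mathbb R^d$ satisfy $v_n\perp w_n$ and $v_n\to\xi$. Lemma 2.4 shows that along every sequence of windows

$$\liminf_k\sum_{n\in I_k}(v_{n+1}-v_n)\cdot y_{n+1}>0.\tag{2.4}$$

We begin with a necessary condition. A real sequence $\{\rho_n\}$ is said to have *property (Q)* if

$$\sum_{n\in I_k}(\rho_{n+1}-\rho_n)^2\to\infty\quad\text{along every sequence of windows.}$$

**Theorem 2.1.** *Suppose that $\rho_n=\sum_{i=1}^N\beta_i\alpha_n^{\mu_i}$ fails to have property (Q) for some $\beta\in\mathbb R^N\setminus\{0\}$. Then there is an affine system in $\mathbb R^3$ for which no run converges to a point of $S$.*

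*Proof.* Take the star system with $d=2$, $b_0=(1,0)$ and $b_i=(0,\beta_i)$ for $i\ge1$. Then $w_n=(1,\rho_n)$. Put

$$\vartheta_n=\arctan\rho_n,\qquad v_n=(-\sin\vartheta_n,\cos\vartheta_n).$$

We have $v_n\perp w_n$ and $v_n\to\xi$. Moreover,

$$v_{n+1}=\cos(\vartheta_{n+1}-\vartheta_n)\,v_n-\sin(\vartheta_{n+1}-\vartheta_n)\,w_n/|w_n|.$$

By (2.3) and Lemma 2.1(ii),

$$|(v_{n+1}-v_n)\cdot y_{n+1}|\le K|\rho_{n+1}-\rho_n|D_n+(\rho_{n+1}-\rho_n)^2|y_{n+1}|.$$

Choose windows on which $\sum(\rho_{n+1}-\rho_n)^2$ is bounded. If $z_n\to\xi$, the sum of the right-hand side over $I_k$ is at most $KE(I_k)^{1/2}+K\max_{n\in I_k}|y_{n+1}|$. This tends to zero by Lemma 2.1(iii), contradicting (2.4). ∎

**Corollary 2.1.** *The conclusion of Theorem 2.1 holds, so that $\{\alpha_n\}$ is not universal, in each of the following cases:*

(a) *two exponents coincide;*

(b) $\mu_N\ge1/2$;

(c) *$\{\alpha_n\}$ is monotone;*

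(d) $|\alpha_{n+1}-\alpha_n|=O(\alpha_n^2)$.

*Proof.* In case (a), some $\beta\ne0$ gives $\rho_n\equiv0$. In the other cases take $\rho_n=\alpha_n^{\mu_N}$. The terms $(\rho_{n+1}-\rho_n)^2$ are eventually at most $\alpha_n+\alpha_{n+1}$ in case (b). They are summable in case (c), and are $O(\alpha_n^2)$ in case (d). ∎

Next we give a sufficient condition, valid in every Hilbert space.

**Theorem 2.2.** *Let the exponents be distinct. Suppose that the large integers are divided into consecutive finite intervals $J_k$, and put $a_k=\max_{n\in J_k}\alpha_n$. Assume that there are $L\ge1$ and $\delta_k\in(0,1]$ such that*

(i) *$J_k$ contains $N+1$ indices at which the numbers $\log(\alpha_n/a_k)$ lie in $[-L,0]$ and are pairwise at least $\delta_k$ apart;*

(ii) $\eta_k:=|J_k|\,a_k^{1/2-\mu_N}\delta_k^{-N}\to0$.

*Then $\{\alpha_n\}$ is universal.*

*Proof.* Let $k$ be so large that $a_k\le1$. Fix $n\in J_k$ and a unit vector $h\in H$, and consider

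$$\varphi(s)=\sum_ia_k^{\mu_i}\langle A_i(z_{n+1}),h\rangle e^{\mu_is}.$$

At $s=\log(\alpha_j/a_k)$ this equals $\langle B_j(z_{n+1}),h\rangle$. We apply Lemma 2.3(i) at the nodes provided by (i), and bound the values by Lemma 2.1(ii). Since $h$ is arbitrary and $a_k^{\mu_i}\ge a_k^{\mu_N}$, we obtain

$$a_k^{\mu_N}R_{n+1}\le K\delta_k^{-N}(|J_k|E(J_k))^{1/2}.$$

Consequently,

$$\sum_{n\in J_k}\alpha_nR_{n+1}^2\le K\eta_k^2E(J_k).$$

Also $\Lambda(J_k)\le|J_k|a_k\le\eta_k\to0$. We can therefore group the $J_k$ into consecutive windows. On these windows $E$ is bounded by Lemma 2.1(iii), so Lemma 2.2 applies. ∎

The next theorem shows that the powers of $|J_k|$, $a_k$ and $\delta_k$ in (ii) are sharp, as is the number $N+1$ in (i).

**Theorem 2.3.** (i) *A universal sequence exists if and only if $\mu_1<\dots<\mu_N<1/2$.*

*Assume these inequalities, and let $0<p\le1$.*

(ii) *If $\theta_n>0$ is periodic, then $\alpha_n=n^{-p}\theta_n$ is universal if and only if $\theta_n$ takes at least $N+1$ distinct values.*

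(iii) *If $r\ge0$ and $0<q\le1$, then $\alpha_n=n^{-p}\exp(n^{-r}\sin n^q)$ is universal if and only if*

$$p\Big(\frac12-\mu_N\Big)>Nr+1-q.\tag{2.5}$$

*Whenever universality fails in (ii) or (iii), there is an affine system of dimension at most $N+2$ for which no run converges to a point of $S$.*

*Proof.* Part (i) follows from Corollary 2.1 and part (ii). In this proof, the star system is always that of the unit vectors $b_0,\dots,b_N$ of $\mathbb R^{N+1}$.

*Part (ii).* If $\theta_n$ takes at least $N+1$ values, apply Theorem 2.2 with each $J_k$ equal to one period and with $\delta_k$ a small constant.

Otherwise, choose $N$ distinct positive numbers that include all values of $\theta_n$. Choose $\kappa\ne0$ such that $\sum_i\kappa_i\theta^{\mu_i}$ vanishes at these numbers. By Proposition 2.1(ii), $\kappa_N\ne0$, so we may take $\kappa_N=1$. The vectors

$$v_n=\big(\kappa_in^{-p(\mu_N-\mu_i)}\big)_{i=0}^N$$

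are orthogonal to $w_n$, tend to $\xi$, and satisfy $\sum|v_{n+1}-v_n|<\infty$. Thus (2.4) is impossible, and no run of the star system converges to $\xi$.

*Part (iii), Step 1: blocks and sufficiency.* Put $t_n=\log\alpha_n$. Then

$$|t_{n+1}-t_n|\le K(n^{-1}+n^{q-1-r}).$$

If $r\ge q$ or $p+q\le1$, this is $O(\alpha_n)$, so Corollary 2.1(d) applies. In these cases (2.5) is also false. We may therefore assume that $r<q$ and $p+q>1$.

Divide the large integers into intervals $J_k=[m_k,m_{k+1})$ with $|J_k|\asymp m_k^{1-q}$. We require that on each $J_k$ the sequence $\sin n^q$ comes within $1/(4N)$ of each of $0,1/N,\dots,1$. For $q<1$ we can take $|J_k|=\lceil4\pi q^{-1}m_k^{1-q}\rceil$, because $n^q$ then covers a full period in steps tending to zero. For $q=1$ a large constant $|J_k|$ suffices, because $\pi$ is irrational.

Put $\tau_k=-p\log m_k$ and $\delta_k=m_k^{-r}$. For $m_k\le n\le m_{k+1}$,

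$$t_n=\tau_k+\delta_k\sin n^q+O(m_k^{-q}),\qquad m_k^{-q}=o(\delta_k).$$

Hence, for large $k$, the set $J_k$ contains $N+1$ indices whose $t_n$ are pairwise at least $\delta_k/(3N)$ apart. Moreover,

$$|t_n-\tau_k|\le2\delta_k,\quad|t_{n+1}-t_n|\le K\delta_k/|J_k|,\quad\Lambda(J_k)\asymp|J_k|e^{\tau_k}\to0.\tag{2.6}$$

Finally,

$$|J_k|\,e^{(1/2-\mu_N)\tau_k}\delta_k^{-N}\asymp m_k^{\,Nr+1-q-p(1/2-\mu_N)}.$$

If (2.5) holds, Theorem 2.2 gives universality. If (2.5) fails, the left-hand side is bounded away from zero, which means that

$$e^{\mu_N\tau_k}\delta_k^N|J_k|^{-1/2}\le K\Lambda(J_k)^{1/2}.\tag{2.7}$$

We now assume (2.7) and construct vectors $v_n$ that violate (2.4).

*Step 2: test vectors.* Let $W(t)=(e^{\mu_it})_{i=0}^N$, so that $w_n=W(t_n)$ and $|W|\ge1$. By the Vandermonde determinant, there is $\kappa$ with $\kappa_N=1$ such that $\psi(s)=\sum_i\kappa_ie^{\mu_is}$ vanishes to order $N$ at $s=0$. Put

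$$\nu(\tau)=\big(\kappa_ie^{(\mu_N-\mu_i)\tau}\big)_{i=0}^N.$$

Then $W(t)\cdot\nu(\tau)=e^{\mu_N\tau}\psi(t-\tau)$, and $\nu(\tau)\to\xi$ as $\tau\to-\infty$.

The skew matrix $\Omega=(W'W^{\mathsf T}-WW'^{\mathsf T})/|W|^2$ is $O(e^{\mu_1t})$ for $t\le0$. Hence $U'=\Omega U$ has an orthogonal solution with $U(t)\to I$ as $t\to-\infty$. Define

$$V(t,\tau)=U(t)U(\tau)^{\mathsf T}\nu(\tau).$$

The function $W(t)\cdot V(t,\tau)$ vanishes at $t=\tau$ and satisfies

$$\partial_t(W\cdot V)=|W|^{-2}(W\cdot W')(W\cdot V).$$

It therefore vanishes identically. It follows that

$$\partial_tV=-\chi(t,\tau)W(t),\qquad\text{where }\chi=|W|^{-2}\,W'\cdot V.$$

Integrating from $\tau$ to $t$ and multiplying by $W'(t)$, we get

$$|W(t)|^2\chi(t,\tau)=e^{\mu_N\tau}\psi'(t-\tau)-\int_\tau^t\chi(s,\tau)\,W'(t)\cdot W(s)\,ds.$$

For $\tau=\tau_k$ and $|t-\tau_k|\le2\delta_k$, the integral is $o(1)$ times the supremum of $|\chi(\cdot,\tau_k)|$ on this interval. Since $\psi'(s)=O(|s|^{N-1})$, for large $k$ we obtain

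$$|\chi(t,\tau_k)|\le Ke^{\mu_N\tau_k}\delta_k^{N-1}\qquad(|t-\tau_k|\le2\delta_k).\tag{2.8}$$

For $n\in J_k$ put $v_n=V(t_n,\tau_k)$. Then $v_n\perp w_n$ and $v_n\to\xi$. We have

$$v_{n+1}-v_n=-\int_{t_n}^{t_{n+1}}\chi(t,\tau_k)W(t)\,dt+\omega_n.\tag{2.9}$$

Here $\omega_n=0$ unless $n+1=m_{k+1}$, in which case $\omega_n=V(t_{n+1},\tau_{k+1})-V(t_{n+1},\tau_k)$. For $\tau\le0$,

$$|\partial_\tau V|\le K\big(e^{\mu_1\tau}+e^{(\mu_N-\mu_{N-1})\tau}\big).$$

Since $\tau_k$ decreases, this gives $\sum|\omega_n|<\infty$.

*Step 3: the contradiction.* Suppose that a run of the star system converges to $\xi$. Fix $n\in J_k$ and put $\varphi(t)=W(t)\cdot y_{n+1}$. By (2.3) and Lemma 2.1(ii),

$$|\varphi(t_n)|\le KD_n,\qquad|\varphi(t_j)|\le K(|J_k|E(J_k))^{1/2}\quad(j\in J_k).$$

Apply Lemma 2.3(ii) to $\varphi(\tau_k+\cdot)$, with $\delta=\delta_k/(3N)$ and $L=6N$. It gives

$$|\varphi'(t)|\le K\delta_k^{-1}(|J_k|E(J_k))^{1/2}\qquad(|t-\tau_k|\le2\delta_k).$$

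By (2.6), for $t$ between $t_n$ and $t_{n+1}$,

$$|\varphi(t)|\le K\big(D_n+(E(J_k)/|J_k|)^{1/2}\big).$$

Combining this with (2.6)–(2.9), we find

$$\sum_{n\in J_k}|(v_{n+1}-v_n-\omega_n)\cdot y_{n+1}|\le Ke^{\mu_N\tau_k}\delta_k^N|J_k|^{-1/2}E(J_k)^{1/2}\le K\big(\Lambda(J_k)E(J_k)\big)^{1/2}.$$

Group the blocks into windows $I_l$. By the Cauchy–Schwarz inequality and Lemma 2.1(iii),

$$\sum_{n\in I_l}|(v_{n+1}-v_n)\cdot y_{n+1}|\le KE(I_l)^{1/2}+K\sum_{n\in I_l}|\omega_n|\to0.$$

This contradicts (2.4). ∎

**Remark.** The iterates in Theorem 2.2 do not, in general, follow the Tikhonov path of [4], which is defined by $\sum_i\alpha^{\mu_i}A_i(u_\alpha)+\alpha u_\alpha=0$. Take the system in the proof of Theorem 2.1, with any $\beta\neq0$. Then $u_\alpha$ lies in the range of $G((1,\rho))$, where $\rho=\sum_i\beta_i\alpha^{\mu_i}$. It is therefore orthogonal to $(-\rho,1,0)$, which tends to $u^*$. Thus the path fails to converge to $u^*$ for every choice of exponents, even when the algorithm converges.

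For two equations we can treat arbitrary parameter sequences, and the dimension matters.

**Theorem 2.4.** *Let $N=1$ and $\mu=\mu_1$.*

(i) *Every run of every finite-dimensional system converges to $u^*$ if and only if $\{\alpha_n^\mu\}$ has property (Q).*

(ii) *For every $\mu<1/2$ there are a sequence $\{\alpha_n\}$ such that $\{\alpha_n^\mu\}$ has property (Q), and an affine system in $\ell^2$, for which no run with $c_n=1$ converges strongly to $u^*$.*

*Proof.* Write $\lambda_n=\alpha_n^\mu$.

*Part (i).* Necessity is Theorem 2.1. For sufficiency, note that

$$(\lambda_{n+1}-\lambda_n)A_1=B_{n+1}-B_n,\qquad A_0=B_n-\lambda_nA_1.$$

Evaluating at $z_{n+1}$ and using Lemma 2.1(ii) and the Lipschitz property, we get

$$|\lambda_{n+1}-\lambda_n|R_{n+1}\le K(D_n+D_{n+1}).\tag{2.10}$$

Suppose that $\operatorname{dist}(z_{n_k},S)\ge\varepsilon>0$ along a subsequence. By Lemma 2.1(i), there are windows ending at $n_k-1$ on which $\operatorname{dist}(z_{n+1},S)\ge\varepsilon/2$. By compactness, $R_{n+1}$ is bounded away from zero on these windows. Then (2.10) and Lemma 2.1(iii) contradict (Q). Hence $\operatorname{dist}(z_n,S)\to0$. It follows that $R_n\to0$, and Lemma 2.2 applies.

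*Part (ii).* Let $\xi,f_j,g_j$ $(j\ge1)$ be an orthonormal basis, and write $(f\wedge g)x=\langle g,x\rangle f-\langle f,x\rangle g$. For numbers $0<\varepsilon_j\le1/4$, put

$$h_j(\lambda)=\frac{\varepsilon_j}{j^2}\Big((\varepsilon_j-\lambda)g_j+\frac\lambda j\,\xi\Big),\qquad\Gamma(\lambda)=G_0+\lambda G_1=\sum_jf_j\wedge h_j(\lambda).$$

The operators $G_0,G_1$ are bounded and skew. Since $\ker G_0=\mathbb R\xi$ and $G_1\xi\ne0$, they define a skew system. Put

$$\xi_j(\lambda)=\xi-\sum_{i<j}\frac{\lambda}{i(\varepsilon_i-\lambda)}\,g_i.$$

Direct computation gives

$$\Gamma(\lambda)\xi_j(\lambda)=\lambda\sum_{i\ge j}\varepsilon_ii^{-3}f_i,\qquad\Gamma(\lambda)f_j=-h_j(\lambda).\tag{2.11}$$

Choose the $\varepsilon_j$ inductively, so small that

$$\varepsilon_j\le\varepsilon_{j-1}^{1/\mu}\ \ (j\geq2),\qquad\varepsilon_j^{1/\mu-2}\le j^{-5},\qquad\|\xi_j(\lambda)-\xi\|\le1/j\ \ (0\le\lambda\le2\varepsilon_j).$$

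Set $\phi_j=\varepsilon_j^2/j^3$. We define $\lambda_n$, and hence $\alpha_n$, together with test vectors $v_n$, in consecutive stages. Stage $j$ consists of $j$ repetitions of the following cycle.

1. For $\lceil j^{-1}(2\varepsilon_j)^{-1/\mu}\rceil$ steps, take $\lambda_n=2\varepsilon_j$ and $v_n=\xi_{j+1}(2\varepsilon_j)=\xi_j(2\varepsilon_j)+(2/j)g_j$.
2. Take $\lambda_n=\varepsilon_j$ and $v_n=\xi_j(\varepsilon_j)\cos\vartheta_n-f_j\sin\vartheta_n$. Here $\vartheta_n$ starts at $0$ and increases in steps of $\phi_j$ as long as it is below $\pi/2$.
3. For $\lceil j/\varepsilon_j^2\rceil$ steps, let $\lambda_n$ alternate between $\varepsilon_j$ and $2\varepsilon_j$, and take $v_n=-f_j$.
4. Proceed as in phase 2, with $\vartheta_n$ running from $\pi/2$ to $2\pi$.

In one cycle, phase 1 has $\Lambda=1/j+O(j^{-5})$. The other phases together have $\Lambda=O(j^3\varepsilon_j^{1/\mu-2})=O(j^{-2})$. Thus (B2) holds, and the stages form a sequence of windows $I_j$ with

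$$\sum_{n\in I_j}\alpha_n\langle v_n,\xi\rangle\to1.$$

In any sequence of windows, all late windows contain a complete cycle. Phase 3 of a cycle in stage $j$ contributes at least $j-1$ to $\sum(\lambda_{n+1}-\lambda_n)^2$. Hence (Q) holds.

It remains to estimate $\zeta_n=v_{n+1}-v_n+\Gamma(\lambda_n)v_n$ in stage $j$. The terms with $i>j$ in (2.11) have total norm at most $\varepsilon_{j+1}\le\alpha_n$. This gives the following bounds.

* Inside phase 1, $\|\zeta_n\|\le\alpha_n$.
* Inside phases 2 and 4, we have $\Gamma(\varepsilon_j)f_j=-\phi_j\xi$ and $\|\Gamma(\varepsilon_j)\xi_j(\varepsilon_j)-\phi_jf_j\|\le\alpha_n$. Taylor's formula gives $\|\zeta_n\|\le\alpha_n+K\phi_j/j$, and there are $O(1/\phi_j)$ such steps per cycle.
* Inside phase 3, $\|\zeta_n\|\le3\varepsilon_j^2/j^2$.
* At a change of phase, $\|\zeta_n\|\le K/j$.

Each cycle therefore contributes $O(1/j)$ to $\sum\|\zeta_n\|$, so $\sum_{n\in I_j}\|\zeta_n\|$ is bounded. If $x_n\to0$, then $\sum_{n\in I_j}\langle\zeta_n,x_{n+1}\rangle\to0$, contradicting Lemma 2.4. ∎

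**Remark.** A nonsmooth bifunction cannot in general be inserted in (1.2) directly, instead of through its resolvent. In $C=\mathbb R^2$ take $F_0(u,v)=|v_1|-|u_1|$ and $A_1(u)=(u_2-1,-u_1)$. The only solution of (1.1) is $(0,1)$, but $z_n\equiv0$ satisfies (1.2) for all choices of $\alpha_n\le1$.

Outside the families in Theorem 2.3, Theorems 2.1 and 2.2 give only a necessary condition and a sufficient condition for universality. We do not characterize all universal sequences.
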